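\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\dom}{\operatorname{dom}}

\title{The Generalized Hopf Formula via Linear Terminal Costs:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the generalized Hopf formula, which writes the value of a control problem with convex terminal cost as a supremum over characteristics. It is stated in [M.~Lauri\`ere and J.~Yang, \textit{arXiv:2604.08155}, Theorem~4.2] under hypotheses that provide an optimal control and Pontryagin's maximum principle. We show by a one-dimensional example that this statement is false, and we give a short proof of a corrected one. Under the same hypotheses, the formula holds for all convex $C^1$ terminal costs if and only if characteristics with the same terminal costate have the same dual action. Beyond the classical existence theorem and maximum principle, the proof uses only the product rule and a comparison with linear terminal costs. The condition is satisfied if the minimized Hamiltonian is convex in the state, or if its gradient is $L$-Lipschitz and the horizon is less than $1/L$.
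\end{abstract}

\section{Introduction}

Duality provides lower bounds for stochastic control problems. In the approach of Rogers~\cite{rogers}, the controller sees the whole noise path and pays a martingale penalty for this information, so that a deterministic control problem must be solved for each sample. A suboptimal control overestimates the value of that inner problem, which is the wrong direction for a lower bound. It is therefore useful to represent the inner value as a \emph{maximum}, preferably over a finite-dimensional set.

The generalized Hopf formula of Chow, Darbon, Osher and Yin~\cite{chow} is such a representation. For a problem with initial state $x_0$, minimized Hamiltonian $\cH$ and convex terminal cost $g$ with conjugate $g^*$, it asserts that the value is
\begin{equation}\label{eq:hopf}
v[g]=\sup_{p_0\in\R^d}\left\{\langle x_0,p_0\rangle-g^*(p(T))+\int_0^T\big[\cH(t,x,p)-\langle x,\partial_x\cH(t,x,p)\rangle\big]\,\dd t\right\},
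\end{equation}
where $(x,p)$ solves
\begin{equation}\label{eq:ham}
\dot x=\partial_p\cH(t,x,p),\qquad \dot p=-\partial_x\cH(t,x,p),\qquad x(0)=x_0,\quad p(0)=p_0.
\end{equation}
Lauri\`ere and Yang~\cite[Theorem~4.2]{ly} state \eqref{eq:hopf} under standard hypotheses for existence and for the maximum principle. \emph{In that generality the formula is false}, so it cannot be proved as stated. Step~4 of their proof uses the equality case of the Fenchel--Young inequality for $x\mapsto\cH(t,x,p)$, a function that is not assumed convex. Our goal is to identify the missing hypothesis and to prove the formula under it as simply as possible.

\vskip 2pt
\noindent\textbf{Related works.}
For state-independent Hamiltonians, the formula is due to Hopf~\cite{hopf}; see also Bardi and Evans~\cite{be}. The idea of comparing convex data with their affine minorants comes from there. Rockafellar and Wolenski~\cite{rw} obtained envelope representations for state-dependent concave--convex Hamiltonians, built on the values of problems with linear costs. Bernard~\cite{bernard} studied short-time envelopes of classical solutions for general Hamiltonians.

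Formula \eqref{eq:hopf} was conjectured in~\cite{chow} for short times under a pseudoconvexity condition, and was derived there under stronger assumptions through discretization and minimax arguments. Our counterexample concerns the statement in~\cite{ly}, which has neither restriction, and does not contradict that conjecture. Yegorov and Dower~\cite{yd} proved the companion minimization formula, and we adopt their notion of characteristic. When $\cH$ is convex in the state, we use the computation behind Arrow's sufficiency theorem~\cite{ak,ss}.

\vskip 2pt
\noindent\textbf{Main contributions.}
Our starting point is that the expression in braces in \eqref{eq:hopf} is the cost of the characteristic when $g$ is replaced by its affine minorant $\langle p(T),\cdot\rangle-g^*(p(T))$. This gives the following results, all under an assumption implied by those of~\cite{ly}.

First, the inequality ``$\le$'' in \eqref{eq:hopf} always holds, and equality holds for all convex $C^1$ costs exactly when the dual action, that is, the expression in braces without $g^*$, is determined by $p(T)$ (Theorem~\ref{thm:main}). The proof is a few lines long. It takes no conjugate of $\cH$ in either variable and never exchanges a supremum with an integral.

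Second, we verify this condition whenever the step left unjustified in~\cite{ly} is valid, in particular when $\cH$ is convex in $x$ (Corollary~\ref{cor:convex}). We also verify it without convexity when $\nabla\cH$ is Lipschitz and the horizon is short (Corollary~\ref{cor:short}).

Third, we give data that satisfy every hypothesis of~\cite[Theorem~4.2]{ly} and violate \eqref{eq:hopf} (Proposition~\ref{prop:counter}).

\vskip 2pt
\noindent\textbf{Organization of the paper.}
Section~\ref{sec:problem} fixes the setting and recalls the classical results that we need. Section~\ref{sec:hopf} proves the corrected formula. Section~\ref{sec:examples} contains the counterexample and two positive examples, and Section~\ref{sec:conclusion} lists what remains to be done.

\section{The control problem and its characteristics}\label{sec:problem}

Fix $T>0$, $x_0\in\R^d$ and $U\subset\R^k$, and let $\mathbb U$ be the set of measurable maps $u:[0,T]\to U$. For $u\in\mathbb U$, let $x^u$ solve $\dot x=\tilde b(t,x,u)$ with $x(0)=x_0$. Since we shall vary the terminal cost, we write the value as
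\begin{equation}\label{eq:problem}
v[g]:=\inf_{u\in\mathbb U}\big\{R[u]+g(x^u(T))\big\},\qquad R[u]:=\int_0^T\tilde r(t,x^u(t),u(t))\,\dd t .
\end{equation}

\begin{assumption}\label{assu}
The data satisfy the following conditions.
\begin{enumerate}
\item $U$ is nonempty and compact.
\item $\tilde b$ and $\tilde r$ are continuous, and $|\tilde b(t,x,u)|\le C(1+|x|)$ for a constant $C$.
\item $\nabla_x\tilde b$ and $\nabla_x\tilde r$ exist, are continuous in $(x,u)$, and are bounded on bounded subsets of $[0,T]\times\R^d\times U$.
\item The set $\{(\tilde b(t,x,u),\rho):u\in U,\ \rho\ge\tilde r(t,x,u)\}$ is convex for every $(t,x)$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:ly}
The pathwise problem of~\cite{ly} is \eqref{eq:problem} with
\begin{equation}\label{eq:pathwise}
\begin{aligned}
\tilde b(t,x,u)&=b(x,u)-\tfrac12(\nabla\sigma:\sigma)(x)+\sigma(x)\dot w_n^{\bm\xi}(t),\\
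\tilde r(t,x,u)&=r(x,u)-\langle z_\theta(t,x),\dot w_n^{\bm\xi}(t)\rangle+\tfrac12\operatorname{Tr}\big(\sigma(x)J_xz_\theta(t,x)\big).
\end{aligned}
\end{equation}
Here $b,\sigma,r$ are the coefficients of the stochastic problem, $\frac12\nabla\sigma:\sigma$ is the It\^o--Stratonovich correction, and $z_\theta$ is the integrand of the martingale penalty. The path $w_n^{\bm\xi}$ is a truncated Karhunen--Lo\`eve series, smooth in $t$ and linear in a standard Gaussian vector $\bm\xi$.

Assumptions~1--3 of~\cite{ly} imply our Assumption~\ref{assu} and $g\in C^1$. Indeed, $U$ is closed there, and $\tilde r(t,x,\cdot)$ is bounded but dominates a superlinear function, so $U$ is compact. The derivatives in item~3 are locally bounded because $\tilde b,\tilde r$ are locally bounded and have uniformly continuous $x$-derivatives (with a modulus independent of $t$, as in~\cite[Section~3.2]{yz}, which \cite{ly} follows). The other conditions are read off directly.
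\end{remark}

Define
\[
H(t,x,u,p):=\langle p,\tilde b(t,x,u)\rangle+\tilde r(t,x,u),\qquad \cH(t,x,p):=\min_{u\in U}H(t,x,u,p).
\]
A \emph{characteristic} is a triple $\gamma=(x,u,p)$ with $u\in\mathbb U$, $x=x^u$ and $p$ absolutely continuous, such that
\begin{equation}\label{eq:char}
\dot p=-\partial_xH(t,x,u,p),\qquad H(t,x,u,p)=\cH(t,x,p)\qquad\text{for a.e. }t\in[0,T].
\end{equation}
We write $\Gamma$ for the set of characteristics and $\Gamma(q)$ for those with $p(T)=q$.

The next statement combines Filippov's existence theorem~\cite[Chapter~9]{cesari} with the maximum principle for a free endpoint~\cite[Chapter~22]{clarke}. Existence and the maximum principle are also the inputs of the proof in~\cite{ly}.

\begin{theorem}[Filippov, Pontryagin]\label{thm:pmp}
Let Assumption~\ref{assu} hold and let $g\in C^1(\R^d)$. Then there is a characteristic $(x,u,p)$ such that $R[u]+g(x(T))=v[g]$ and $p(T)=\nabla g(x(T))$.
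\end{theorem}

Formula \eqref{eq:hopf} presupposes that $\cH$ is differentiable. In that case, our characteristics are the curves over which its supremum is taken.

\begin{lemma}\label{lem:char}
Let Assumption~\ref{assu} hold and let $\cH$ be differentiable in $(x,p)$. An absolutely continuous pair $(x,p)$ solves \eqref{eq:ham} almost everywhere, for some $p_0$, if and only if $(x,u,p)\in\Gamma$ for some $u$.
\end{lemma}
\begin{proof}
If $u\in U$ minimizes $H(t,x,\cdot,p)$, the nonnegative function $H(t,\cdot,u,\cdot)-\cH(t,\cdot,\cdot)$ vanishes at $(x,p)$, and so does its gradient. Hence $\partial_p\cH=\tilde b$ and $\partial_x\cH=\partial_xH$ at that point. This gives both implications, once a solution of \eqref{eq:ham} is equipped with a measurable minimizer $u(t)$. Since $H$ is continuous and $U$ is compact, the lexicographically smallest minimizer is such a choice.
\end{proof}

Let $g^*(q):=\sup_y\{\langle q,y\rangle-g(y)\}$ and $\dom g^*:=\{g^*<\infty\}$. The \emph{dual action} and the \emph{Hopf functional} of $\gamma\in\Gamma$ are
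\[
S(\gamma):=\langle x_0,p(0)\rangle+\int_0^T\big[\cH(t,x,p)+\langle x,\dot p\rangle\big]\,\dd t,\qquad \cJ_g(\gamma):=S(\gamma)-g^*(p(T)).
\]
By Lemma~\ref{lem:char}, formula \eqref{eq:hopf} says that
\begin{equation}\label{eq:hopf2}
v[g]=\sup_{\gamma\in\Gamma}\cJ_g(\gamma).
\end{equation}
We work with \eqref{eq:hopf2}, which also makes sense when $\cH$ is not differentiable.

\section{Generalized Hopf formula via linear terminal costs}\label{sec:hopf}

In this section, we first determine when \eqref{eq:hopf2} holds for all convex $C^1$ terminal costs, and then give two ways of checking the condition. For $q\in\R^d$, put $\ell_q(y):=\langle q,y\rangle$.

\subsection{The corrected formula}

\begin{theorem}[Generalized Hopf formula]\label{thm:main}
Let Assumption~\ref{assu} hold and let $g\in C^1(\R^d)$ be convex.
\begin{enumerate}
\item[(i)] Some $\gamma\in\Gamma$ satisfies $\cJ_g(\gamma)=v[g]$, and $\min_{\Gamma(q)}\cJ_g\le v[g]$ for every $q\in\dom g^*$.
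\item[(ii)] If $S$ is constant on $\Gamma(q)$ for each $q\in\dom g^*$, then \eqref{eq:hopf2} holds and the supremum is attained.
\item[(iii)] If $q\in\R^d$ and $S$ is not constant on $\Gamma(q)$, then \eqref{eq:hopf2} fails for the terminal cost $\ell_q$.
\end{enumerate}
In particular, \eqref{eq:hopf2} holds for all convex $C^1$ terminal costs if and only if $S(\gamma)$ depends only on $p(T)$.
\end{theorem}

\begin{proof}
For any $u\in\mathbb U$ and any absolutely continuous $p$, the product rule for $\langle x^u,p\rangle$ gives
\begin{equation}\label{eq:product}
\langle x_0,p(0)\rangle+\int_0^T\big[H(t,x^u,u,p)+\langle x^u,\dot p\rangle\big]\,\dd t=R[u]+\langle x^u(T),p(T)\rangle .
\end{equation}
Since $H=\cH$ along a characteristic, it follows that
\begin{equation}\label{eq:S}
S(\gamma)=R[u]+\ell_q(x(T))\qquad\text{for }\gamma=(x,u,p)\in\Gamma(q).
\end{equation}

\textbf{Step 1.} Let $\gamma$ be given by Theorem~\ref{thm:pmp} for $g$, and let $q=p(T)=\nabla g(x(T))$. Convexity gives $g^*(q)=\ell_q(x(T))-g(x(T))$. By \eqref{eq:S}, $\cJ_g(\gamma)=R[u]+g(x(T))=v[g]$.

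\textbf{Step 2.} Let $q\in\R^d$. By \eqref{eq:S}, $S\ge v[\ell_q]$ on $\Gamma(q)$, and Theorem~\ref{thm:pmp} for $\ell_q$ provides an element of $\Gamma(q)$ with equality. Thus
\begin{equation}\label{eq:min}
\min_{\Gamma(q)}S=v[\ell_q].
\end{equation}
If $q\in\dom g^*$, then $\ell_q-g^*(q)\le g$, so $\min_{\Gamma(q)}\cJ_g=v[\ell_q]-g^*(q)\le v[g]$.

This proves (i). Part (ii) follows from (i), because $\cJ_g=-\infty$ on $\Gamma(q)$ when $q\notin\dom g^*$. For (iii), the conjugate of $\ell_q$ is $0$ at $q$ and $+\infty$ elsewhere. The right side of \eqref{eq:hopf2} is then $\sup_{\Gamma(q)}S$, which exceeds $v[\ell_q]$ by \eqref{eq:min}.
\end{proof}

\begin{remark}
Step~1 is the computation in Step~5 of the proof in~\cite{ly}. Linear terminal costs satisfy all the hypotheses imposed on $g$ there. Hence, by (iii), any additional assumption on $(\tilde b,\tilde r,U,T,x_0)$ that makes \cite[Theorem~4.2]{ly} true must imply that $S$ depends only on $p(T)$. We do not claim that this condition is necessary for one given nonlinear $g$.
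\end{remark}

\subsection{Two sufficient conditions}

\subsubsection{Condition 1: Convexity in the state}

The Fenchel--Young equality asserted in Step~4 of the proof in~\cite{ly} is equivalent to the following property of a characteristic: for a.e.\ $t$,
\begin{equation}\label{eq:support}
\cH(t,x(t),p(t))+\langle x(t),\dot p(t)\rangle\le\cH(t,y,p(t))+\langle y,\dot p(t)\rangle\qquad\text{for all }y\in\R^d.
\end{equation}
The costate equation in \eqref{eq:ham} only makes $x(t)$ a critical point of the right side, whereas \eqref{eq:support} requires a global minimum.

\begin{corollary}\label{cor:convex}
Let Assumption~\ref{assu} hold. If every characteristic satisfies \eqref{eq:support}, then \eqref{eq:hopf2} holds for every convex $g\in C^1(\R^d)$. This is the case if $\cH(t,\cdot,p)$ is convex for all $(t,p)$.
\end{corollary}
\begin{proof}
Let $\gamma=(x,u,p)\in\Gamma(q)$ and $\bar u\in\mathbb U$. Using \eqref{eq:support} with $y=x^{\bar u}(t)$, then $\cH\le H$, and then \eqref{eq:product}, we get
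\begin{equation}\label{eq:arrow}
S(\gamma)\le\langle x_0,p(0)\rangle+\int_0^T\big[H(t,x^{\bar u},\bar u,p)+\langle x^{\bar u},\dot p\rangle\big]\,\dd t=R[\bar u]+\ell_q(x^{\bar u}(T)).
\end{equation}
Hence $S(\gamma)\le v[\ell_q]$. By \eqref{eq:min}, $S$ is constant on $\Gamma(q)$, and Theorem~\ref{thm:main}(ii) applies.

If $\cH(t,\cdot,p(t))$ is convex, it has a subgradient at $x(t)$. For a.e.\ $t$, the differentiable function $H(t,\cdot,u(t),p(t))$ touches it from above at $x(t)$, so this subgradient equals $\partial_xH=-\dot p(t)$. That is \eqref{eq:support}.
\end{proof}

\begin{remark}
Inequality \eqref{eq:arrow} is Arrow's argument~\cite{ak,ss} for the cost $\ell_q$. Subtracting $g^*(q)$ from it gives $\cJ_g(\gamma)\le R[\bar u]+g(x^{\bar u}(T))$ directly. Thus, under \eqref{eq:support}, this one line replaces Steps~1--4 of the proof in~\cite{ly}, and the lower bound $\cJ_g(\gamma)\le v[g]$ needs neither an optimal control nor the maximum principle.
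\end{remark}

\subsubsection{Condition 2: Short horizon}

The condition of Theorem~\ref{thm:main}(ii) also holds when $p(T)$ determines the pair $(x,p)$. Below, $\nabla\cH$ denotes the gradient in $(x,p)$.

\begin{corollary}\label{cor:short}
Let Assumption~\ref{assu} hold, let $\cH$ be differentiable in $(x,p)$, and let $g\in C^1(\R^d)$ be convex.
\begin{enumerate}
\item[(a)] If $\nabla\cH(t,\cdot,\cdot)$ is $L$-Lipschitz for every $t$ and $LT<1$, then \eqref{eq:hopf} holds.
\item[(b)] If $\nabla\cH(t,\cdot,\cdot)$ is Lipschitz on bounded sets, uniformly in $t$, and $g$ is $K$-Lipschitz, then there is $T_0\in(0,T]$ such that \eqref{eq:hopf} holds for the problem on $[0,\tau]$ whenever $0<\tau\le T_0$. The time $T_0$ depends on $g$ only through $K$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Let $(x,p)$ and $(\bar x,\bar p)$ come from two elements of $\Gamma(q)$, and set $m:=\max_{[0,T]}(|x-\bar x|+|p-\bar p|)$. Integrating the state equation in \eqref{eq:ham} from $0$ and the costate equation from $T$ gives
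\[
|x(t)-\bar x(t)|\le Ltm,\qquad |p(t)-\bar p(t)|\le L(T-t)m .
\]
So $m\le LTm$, which forces $m=0$. Hence $S$ is constant on $\Gamma(q)$.

(b) Every $q\in\dom g^*$ has $|q|\le K$. Gronwall's inequality bounds $x$ along all characteristics, and then $|\dot p|\le C'(1+|p|)$ by \eqref{eq:char} and Assumption~\ref{assu}. A second use of Gronwall's inequality shows that all pairs $(x,p)$ with $|p(\tau)|\le K$ stay in a ball independent of $\tau\le T$. If $L$ is a Lipschitz constant of $\nabla\cH$ on this ball, the argument of (a) applies when $L\tau<1$.
\end{proof}

\section{Examples}\label{sec:examples}

In this section, we return to the pathwise problem \eqref{eq:pathwise}.

\subsection{A counterexample to the unrestricted formula}\label{sec:counter}

Let $d=1$, $T=1$, $x_0=0$, $U=[-1,1]$ and $z_\theta=0$, let $\sigma$ be any constant, and set
\begin{equation}\label{eq:data}
b(x,u)=u,\qquad r(x,u)=2\cos(\pi x)-\sqrt{1-u^2},\qquad g(x)=\sqrt{1+x^2}-1 .
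\end{equation}
The state starts at a maximum of the running cost. Resting there is a characteristic, but moving away is cheaper.

\begin{proposition}\label{prop:counter}
These data satisfy all hypotheses of~\cite[Theorem~4.2]{ly} for every $\bm\xi$. If $\sigma=0$ or $\bm\xi=0$, then
\[
v[g]\le\sqrt2-1<1\le\sup_{\Gamma}\cJ_g ,
\]
so \eqref{eq:hopf} fails. For every $\sigma$, it fails for a set of samples $\bm\xi$ of positive probability.
\end{proposition}
\begin{proof}
\textbf{Step 1.} We check the hypotheses, numbered as in~\cite{ly}. Here $\tilde b=u+\sigma\dot w_n^{\bm\xi}(t)$ and $\tilde r=r$, and $g$ is finite and convex.
\begin{itemize}
\item \emph{Their Assumption 1.} The functions $b,r$ are bounded and continuous, and $b,\sigma,r,g$ are Lipschitz in $x$, uniformly in $u$.
\item \emph{Their Assumption 2.} All terms containing $z_\theta$ or $\nabla\sigma$ vanish, $b$ and $r$ are bounded, and all data are smooth in $x$. The derivatives $g'$, $\partial_x\tilde b=0$ and $\partial_x\tilde r=-2\pi\sin(\pi x)$ are Lipschitz.
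\item \emph{Their Assumption 3.} The drift $\tilde b$ is bounded and independent of $x$, the set $U$ is closed, and $\tilde r\ge u^2-4$ on $U$. The set required to be convex is a translate of the epigraph of the convex function $-\sqrt{1-u^2}$ on $[-1,1]$.
\end{itemize}

\textbf{Step 2.} By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:H-example}
\cH(t,x,p)=2\cos(\pi x)-\sqrt{1+p^2}+\sigma\dot w_n^{\bm\xi}(t)\,p,
\end{equation}
and $g^*(q)=1-\sqrt{1-q^2}$ for $|q|\le1$. Suppose that $\sigma=0$ or $\bm\xi=0$. Then \eqref{eq:ham} reads
\[
\dot x=-\frac{p}{\sqrt{1+p^2}},\qquad \dot p=2\pi\sin(\pi x).
\]
For $p_0=0$, its unique solution is $x\equiv p\equiv0$, and the expression in braces in \eqref{eq:hopf} equals $1$. On the other hand, the control $u\equiv1$ gives $x(t)=t$ and has cost
\[
\int_0^1 2\cos(\pi t)\,\dd t+g(1)=\sqrt2-1 .
\]

\textbf{Step 3.} Fix $\sigma$. The solution of \eqref{eq:ham} with $p_0=0$ depends continuously on $\bm\xi$, and $g^*$ is continuous near $0$. Hence its Hopf functional is continuous at $\bm\xi=0$, as is the cost of $u\equiv1$. The strict inequality between them persists on a neighborhood of $\bm\xi=0$, which has positive Gaussian measure.
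\end{proof}

For $\sigma=0$, the stochastic problem itself has value at most $\sqrt2-1$, while the right side of \eqref{eq:hopf} is at least $1$ for every sample. Its Monte Carlo average is therefore not a lower bound.

\subsection{The same problem on a short horizon}

The gradient of \eqref{eq:H-example} is $2\pi^2$-Lipschitz. If we keep the data \eqref{eq:data} but take $T<1/(2\pi^2)$, Corollary~\ref{cor:short}(a) gives \eqref{eq:hopf} for every $\sigma$, $\bm\xi$ and $x_0$. Yet for $\bm\xi=0$ and $x_0=0$, the resting characteristic violates \eqref{eq:support} at $y=1$. So Theorem~\ref{thm:main} also covers problems for which Step~4 of the proof in~\cite{ly} fails.

\subsection{Linear dynamics}

Suppose that Assumption~\ref{assu} holds, $\sigma$ is constant, $b(x,u)=Ax+Bu$, and $r(x,u)=\phi(x)+\psi(u)$ with $\phi$ convex. If $z_\theta$ is affine in $x$, then $\cH(t,\cdot,p)$ is the sum of $\phi$ and an affine function. Corollary~\ref{cor:convex} gives \eqref{eq:hopf2} for every convex $C^1$ cost, with no restriction on the horizon or the sample. For a nonlinear $z_\theta$, the terms involving $z_\theta$ in \eqref{eq:pathwise} can destroy this convexity.

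\section{Conclusion}\label{sec:conclusion}

Existence, the maximum principle and convexity of the terminal cost give only one inequality in the generalized Hopf formula. Under Assumption~\ref{assu}, the other inequality holds for all convex $C^1$ costs precisely when the terminal costate determines the dual action. Convexity of $\cH$ in the state ensures this, and so does a Lipschitz gradient of $\cH$ together with a short horizon.

We have not addressed two questions. The first is how to certify the condition when $z_\theta$ is a trained neural network; the horizon in Corollary~\ref{cor:short} then depends in general on the sample and on the truncation level $n$. The second concerns the Hamiltonians of differential games, which are allowed in the conjecture of~\cite{chow} but are not of the form considered here.

\end{document}
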